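# MinMax Mean-Field Teams with Finitely Many Shared Bits: Exact Attenuation Level and a Log-Log Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far mean-field sharing can be compressed in the finite-horizon MinMax leader-follower problem of Baharloo, Arabneydi and Aghdam. The exact mean-field is replaced by symbols from finite alphabets, sent by a coordinator that sees the states. Public randomness is available, and the initial states and noises have finite fourth moments. A threshold $\gamma_d$ for the attenuation parameter is obtained from a recursion whose dimension is independent of the number $n$ of followers. Below $\gamma_d$, every strategy has infinite worst-case cost for large $n$, however large the alphabets are. Above it, a bounded number of bits gives a bounded cost. If the noises also have densities, then for all but finitely many $\gamma>\gamma_d$ and for $n\ge C/\varepsilon$, coming within $\varepsilon$ of the saddle-point value takes $\kappa\log_2\log_2(1/\varepsilon)+O(1)$ bits, where $\kappa$ is an explicit integer. Two examples show that $\gamma_d$ can differ by an arbitrarily large factor from the levels of exact sharing and of no sharing.

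## I. Introduction

Large networks of vehicles and sensors are often coordinated through one aggregate quantity, the average state or mean-field. Using mean-field team theory [2], Baharloo, Arabneydi and Aghdam [1] obtained the saddle-point strategy of a leader-follower network under adversarial disturbances when this average is shared. They also proposed an approximate strategy for the case where it is shared only at some instants. In both cases, every transmission is an exact real vector.

Two difficulties arise when the transmissions are digital. First, a soft-constrained adversary may act at any scale, and a finite alphabet cannot name every scale. Second, a small disturbance is hidden from each agent by its local noise. On the other hand, an agent that is hit hard can read the scale from its own state. The limits of digital sharing therefore depend on how the attack is spread over the population.

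For a single loop, Martins [4] showed that finite-set feedback cannot give an unstable plant a finite gain, and that logarithmic precision is needed near zero. Logarithmic quantizers with infinitely many levels achieve stability [5] and $H_\infty$ performance [6]. Rate-cost trade-offs for $H_\infty$ control with an uncertain initial state are studied in [7], and limits of event-triggered exact transmission in [8]. These works do not treat a population of controllers with private measurements. For mean-field models, [9] proves asymptotic robust optimality of decentralized strategies under a common uncertain drift, and [10] bounds the loss per agent by $O(1/n)$ without an adversary. Neither counts bits.

In this paper, matching lower and upper bounds are given for digital sharing in the multivariate, time-varying model of [1]. The lower bounds cover nonlinear, history-dependent strategies with individual messages, whereas the construction uses a single broadcast. Several ingredients are borrowed:

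- completion of squares [3] and the mean-field decomposition [1], [2];
- the scaling obstruction of [4] and logarithmic quantization [5];
- decoding with side information [11] and public-coin equality testing [12];
- the standard device of a prior that spreads its variance evenly over dyadic scales.

Section II formulates the problem and Section III states the results. Section IV gives two examples and Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

Let $\mathbb N_k=\{1,\dots,k\}$ and $|x|_M^2=x^\top Mx$. For a network vector $x=(x^0,x^1,\dots,x^n)$, define
$$\bar x=\tfrac1n\sum_{i=1}^n x^i,\quad \mathbf x=(x^0,\bar x),\quad \|x\|^2=|x^0|^2+\tfrac1n\sum_{i=1}^n|x^i|^2,\quad \mathrm{Var}_M(x)=\tfrac1n\sum_{i=1}^n|x^i-\bar x|_M^2 .$$
For a trajectory, $\|x\|^2=\sum_t\|x_t\|^2$. The positive constants $c,C$ may change from line to line. They depend only on the model, the horizon $T$ and the attenuation parameter $\gamma$.

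The leader, indexed by $0$, and the followers $i\in\mathbb N_n$ have states in $\mathbb R^{\ell_x}$ that evolve as
$$\begin{aligned}x^0_{t+1}&=A^0_tx^0_t+B^0_tu^0_t+S^0_t\bar x_t+d^0_t+w^0_t,\\ x^i_{t+1}&=A_tx^i_t+B_tu^i_t+S_t\bar x_t+E_tx^0_t+d^i_t+w^i_t.\end{aligned}\tag{1}$$
Here $u$ is the action, $d$ the disturbance and $w$ the noise. As in [1], the cost is $J_n^\gamma(\mathbf g,d)=\mathbb E\,\mathcal C_\gamma$, where
$$\begin{aligned}\mathcal C_\gamma=\sum_{t=1}^T\Big[&\tfrac1n\sum_{i=1}^n\big(|x^i_t|^2_{Q_t}+|u^i_t|^2_{R_t}\big)+|x^0_t|^2_{Q^0_t}+|u^0_t|^2_{R^0_t}\\&+|\bar x_t-x^0_t|^2_{F_t}+|\bar x_t|^2_{P_t}+|\bar u_t|^2_{H_t}-\gamma^2\|d_t\|^2\Big].\end{aligned}\tag{2}$$

Under *digital sharing*, finite alphabet sizes $K_1,\dots,K_T$ are fixed in advance. Once $x_t$ is realized, a fresh independent public seed $\omega_t$ is drawn. A coordinator that knows $(x_{1:t},\omega_{1:t})$ sends $z^i_t\in\mathbb N_{K_t}$ to agent $i$, who plays
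$$u^i_t=g^i_t(x^i_{1:t},x^0_{1:t},z^i_{1:t},\omega_{1:t}),\qquad i=0,\dots,n .$$
A *digital strategy* $\mathbf g$ consists of these Borel encoding and control laws, and it uses $\sum_t\log_2K_t$ bits. It is a *broadcast* strategy if $z^i_t$ does not depend on $i$. The case $K_t\equiv1$ is no sharing.

The disturbance $d_t$ may be any Borel function of $(x_{1:t},\omega_{1:t})$ and of independent private randomness, subject to $\mathbb E\|d\|^2<\infty$.

### A. Problem statement

Let $J_n^{\gamma,*}$ be the saddle-point value under exact mean-field sharing. The *loss* of a strategy is
$$\mathcal L_n(\mathbf g)=\sup_dJ_n^\gamma(\mathbf g,d)-J_n^{\gamma,*}.$$

**Problem 1.** Find the threshold on $\gamma$ above which digital strategies can have finite loss in large networks.

**Problem 2.** Find the least number of bits, $\mathrm{bits}_n(\varepsilon)$, with which $\mathcal L_n(\mathbf g)\le\varepsilon$ is achievable.

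The contributions are as follows.

1. The threshold in Problem 1 is identified through a game with an $(\ell_x+1)$-dimensional state.
2. For noises with densities, large $n$, and all but finitely many $\gamma$ above this threshold, Problem 2 is solved up to an additive constant.

## III. Main Results

Define
$$\bar A_t=\begin{bmatrix}A^0_t&S^0_t\\E_t&A_t+S_t\end{bmatrix},\qquad \bar Q_t=\begin{bmatrix}Q^0_t+F_t&-F_t\\-F_t&Q_t+P_t+F_t\end{bmatrix},$$
together with $\bar B_t=\mathrm{diag}(B^0_t,B_t)$ and $\bar R_t=\mathrm{diag}(R^0_t,R_t+H_t)$.

**Assumption 1.** The matrices do not depend on $n$. Moreover, $Q_t,\bar Q_t\succeq0$ and $R_t,\bar R_t\succ0$.

**Assumption 2.** The initial states and noises are mutually independent, and identically distributed across followers. Their laws do not depend on $n$ and have finite fourth moments. The noises have zero mean.

The Riccati equations of [1] are used in the following standard form, with $M_{T+1}=0$:
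$$\begin{gathered}D_t=\gamma^2I-M_{t+1},\quad N_t=\gamma^2D_t^{-1},\quad G_t=M_{t+1}N_t,\quad \Gamma_t=R_t+B_t^\top G_tB_t,\\ L_t=-\Gamma_t^{-1}B_t^\top G_tA_t,\qquad M_t=Q_t+A_t^\top G_tA_t-L_t^\top\Gamma_tL_t.\end{gathered}\tag{3}$$
A breve marks the solution for $(A,B,Q,R)$, and a bar marks the solution for $(\bar A,\bar B,\bar Q,\bar R)$. Let $\gamma^*$ be the infimum of those $\gamma>0$ for which all $\breve D_t$ and $\bar D_t$ are positive definite. They are positive definite for every $\gamma>\gamma^*$, and $\gamma^*$ is the attenuation level of exact sharing [1], [3].

For $\theta\ge0$, define
$$\begin{aligned}\alpha_t(\theta,m,a)&=|(0,a)-\bar L_t(0,m)|^2_{\bar\Gamma_t}+\theta|a-\breve L_tm|^2_{\breve\Gamma_t},\\ \beta_t(\theta,m,a,m')&=\big|(0,m')-\bar N_t\big(\bar A_t(0,m)+\bar B_t(0,a)\big)\big|^2_{\bar D_t}+\theta|m'-\breve N_t(A_tm+B_ta)|^2_{\breve D_t}.\end{aligned}\tag{4}$$
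Starting from $W_{T+1}=0$, define functions with values in $[0,\infty]$ by
$$W_t(\theta,m)=\inf_a\Big\{\alpha_t(\theta,m,a)+\sup_{0\le\theta'\le\theta,\ m'}\big[W_{t+1}(\theta',m')-\beta_t(\theta',m,a,m')\big]^+\Big\}.\tag{5}$$

This recursion describes an adversary that holds the leader and some followers at rest, so that they cannot learn the scale of the attack. The ratio of dormant to awake followers is $\theta$, the mean-field is $m$, and the mean action is $a$. Consider the condition
$$W_{t+1}(\theta,m)\le\beta_t(\theta,0,0,m)\quad\text{for all }t\in\mathbb N_{T-1},\ \theta\ge0,\ m\in\mathbb R^{\ell_x},\tag{6}$$
and let $\gamma_d=\inf\{\gamma>\gamma^*:\text{(6) holds}\}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then $\gamma_d$ is finite, and:*

1. *If $\gamma^*<\gamma<\gamma_d$, there is $n_0$ such that for $n\ge n_0$ every digital strategy has infinite loss, whatever its alphabet sizes.*
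2. *If $\gamma>\gamma_d$, then for every $n$ some broadcast strategy uses at most $C$ bits and has loss at most $C$.*

*Proof.* See Appendices II and IV. ∎

Problem 2 also depends on small disturbances. Let $\Pi=[\,0\ \ I\,]$, partition $\bar L_t$ into blocks $\bar L_t^{jk}$, and put
$$\Phi_t=\Pi\bar N_t\begin{bmatrix}S^0_t\\A_t+S_t+B_t\breve L_t\end{bmatrix},\qquad \Theta_t=\begin{bmatrix}\bar L^{12}_t\\\bar L^{22}_t-\breve L_t\end{bmatrix}.$$
For a *window* $\mathcal I=\{s,\dots,r\}\subseteq\{2,\dots,T\}$, define the generalized eigenvalue
$$\mu(\mathcal I)=\max\Big\{\sum_{t\in\mathcal I}|\Theta_te_t|^2_{\bar\Gamma_t}:\ e_{s-1}=0,\ e_{t+1}=\Phi_te_t+\Pi\psi_t,\ \sum_{t=s-1}^{r-1}|\psi_t|^2_{\bar D_t}=1\Big\}.\tag{7}$$
Call $\mathcal I$ *vulnerable* if $\mu(\mathcal I)>1$. Let $\kappa$ be the largest number of pairwise disjoint vulnerable windows. Call $\gamma>\gamma^*$ *regular* if no window has $\mu(\mathcal I)=1$.

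All but finitely many $\gamma>\gamma^*$ are regular. Indeed, $\mu(\mathcal I)=1$ makes the difference of the two quadratic forms in (7) singular. Its determinant is rational in $\gamma$. It is nonzero for large $\gamma$, because $\bar D_t/\gamma^2\to I$ while the other matrices converge.

**Assumption 3.** The noises of the leader and of the followers have Lebesgue densities.

**Theorem 2.** *Let Assumptions 1–3 hold.*

1. *If $\gamma>\gamma^*$ and $\mathcal I$ is vulnerable, every digital strategy satisfies*
$$\max\{\mathcal L_n(\mathbf g),1/n\}\ge\exp\Big(-C\prod_{t\in\mathcal I}K_t\Big).\tag{8}$$
*This remains true if real-valued messages are allowed outside $\mathcal I$.*
2. *If $\gamma>\gamma_d$ is regular, then for all $0<\varepsilon\le1/2$ and $n\ge C/\varepsilon$,*
$$\big|\,\mathrm{bits}_n(\varepsilon)-\kappa\log_2\log_2(1/\varepsilon)\,\big|\le C.\tag{9}$$
*The upper bound is attained by a broadcast strategy and does not need Assumption 3.*

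*Proof.* See Appendices III and IV. ∎

In particular, in the setting of part 2, a loss of order $1/n$ takes $\kappa\log_2\log_2n+O(1)$ bits over the whole horizon.

**Remark 1.** Suppose the mean-field is not observed during a vulnerable window. Then (8), with $K_t=1$ on that window, keeps the loss away from zero as $n\to\infty$. Hence the convergence asserted in [1, Theorem 2] needs an additional hypothesis when the supremum ranges over all disturbances.

## IV. Numerical Examples

In both examples, the initial states and noises are standard Gaussian, $R_t$ and $R^0_t$ are identity matrices, and unspecified coefficients are zero. The parameter $b\ge2$ is arbitrary.

**Example 1 (bits cannot replace the exact mean-field).** Consider scalar agents with $T=3$ and
$$A_2=B_2=\sqrt{b^2-1},\qquad H_2=b^2-1,\qquad Q_3=1,\qquad P_3=-1.$$
The followers pay for terminal disagreement, and their mean action is expensive.

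With $h=(b^2-1)\gamma^2/(\gamma^2-1)$, equation (3) gives $\bar M_t=0$, $\breve M_3=1$ and $\breve M_2=-\breve L_2=h/(1+h)$. Thus $\gamma^*=1$. Also $W_3=0$ and
$$W_2(\theta,m)=\min_a\big\{b^2a^2+\theta(1+h)(a-\breve L_2m)^2\big\}.$$
Optimizing over $\theta$ turns (6) into
$$|\breve L_2|\le\gamma/b+\sqrt{(\gamma^2-\breve M_2)/(1+h)}.$$
Equivalently, some $k$ satisfies $b|k|\le\gamma$ and $k^2+h(1-k)^2\le\gamma^2$. The choice $k=\gamma/b$ works exactly when $\gamma\ge(b^2+1)/(2b)$. For smaller $\gamma$ it is the best choice, since then $\gamma/b<h/(1+h)$. Therefore
$$\gamma_d=\tfrac12(b+1/b).$$
Finally, $\mu(\{2\})=\mu(\{2,3\})=b^2\breve L_2^2/\gamma^2$ and $\mu(\{3\})=0$. Hence $\kappa=1$ below
$$\gamma_0=\frac{b^2-1+\sqrt{(b^2-1)^2+4}}{2b}$$
and $\kappa=0$ above it. For $b=10$ and large $n$, the results read as follows.

| Attenuation parameter | Bits needed for loss $\varepsilon$ |
|---|---|
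| $1<\gamma<5.05$ | No finite number gives a finite loss |
| $5.05<\gamma<\gamma_0\approx9.901$ | $\log_2\log_2(1/\varepsilon)+O(1)$ |
| $\gamma>\gamma_0$ | $O(1)$ |

**Example 2 (bits can be far better than no sharing).** Let $T=5$, with states $(\mathsf p,\mathsf s)\in\mathbb R^2\times\mathbb R$ and actions in $\mathbb R^2$. Apart from disturbances and noises, the nonzero updates are
$$\mathsf p^i_3=b\,\mathsf p^i_2,\quad \mathsf s^i_3=b\,(u^i_2)_1,\quad \mathsf p^i_4=\mathsf p^i_3,\quad \mathsf s^0_4=\bar{\mathsf s}_3,\quad \mathsf p^0_5=\bar{\mathsf p}_4+b\,u^0_4 .$$
The only state cost is $|\mathsf p^0_5|^2$.

At time 2, broadcast one of $\lceil2b\rceil$ unit vectors $e$, chosen so that $|(I-ee^\top)\bar{\mathsf p}_2|\le|\bar{\mathsf p}_2|/b$. Play $(u^i_2)_1=e^\top\mathsf p^i_2$ and $u^0_4=-e\,\mathsf s^0_4/b$, with all other actions zero. Substitution gives $|\mathsf p^0_5|^2+\|u\|^2\le C_0^2\|d+w\|^2$ for an absolute constant $C_0$. By Theorem 1, $\gamma_d\le C_0$.

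Now allow no sharing. The adversary draws $\xi$ uniformly from the unit circle. At time 1 it moves each $\mathsf p^i$, independently, by $\pm\lambda$ along axis $j$ with probability $(1\pm\xi_j)/4$. The mean displacement is $\lambda\xi/2$.

Given $\xi$, $x^0_{1:2}$ and the seeds, the actions $u^i_2$ are independent. The conditional mean of $(\bar u_2)_1$ has the form $a_0+a^\top\xi$, where $a_0$ and $a$ do not depend on $\xi$. A common disturbance at time 2 cancels the fluctuation around this mean. Its expected price is at most $\gamma^2b^2\mathbb E\|u_2\|^2/n$, which the control cost covers when $n\ge\gamma^2b^2$.

The leader then learns about $\xi$ only through $a^\top\xi$, so $\mathbb E|\mathsf p^0_5|^2\ge b^2\lambda^2/8$. It follows that $J_n^\gamma\ge(b^2/8-\gamma^2)\lambda^2$. Thus the attenuation level without sharing is at least $b/\sqrt8$ in large networks, while $\gamma_d$ stays bounded.

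## V. Conclusions

Digital sharing has its own attenuation level, determined by an adversary that keeps part of the network dormant. For regular $\gamma$ above this level and noises with densities, each of $\kappa$ disjoint vulnerable windows costs $\log_2\log_2(1/\varepsilon)$ bits, and all other communication is bounded. The constants depend on the horizon. The case $\gamma=\gamma_d$ and the exact count at irregular $\gamma$ are not settled here. Neither is achievability without public randomness, or with a coordinator that sees only the mean-field.

## References

[1] M. M. Baharloo, J. Arabneydi and A. G. Aghdam, "MinMax mean-field team approach for a leader-follower network: A saddle-point strategy," *IEEE Control Systems Letters*, 2020.

[2] J. Arabneydi, *New Concepts in Team Theory: Mean Field Teams and Reinforcement Learning*, Ph.D. thesis, McGill University, 2016.

[3] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, Birkhäuser, 2008.

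[4] N. C. Martins, "Finite gain $l_p$ stabilization requires analog control," *Systems & Control Letters*, 2006.

[5] N. Elia and S. K. Mitter, "Stabilization of linear systems with limited information," *IEEE Trans. Automatic Control*, 2001.

[6] M. Fu and L. Xie, "The sector bound approach to quantized feedback control," *IEEE Trans. Automatic Control*, 2005.

[7] V. Malik, V. Kostina and B. Hassibi, "Rate-cost trade-offs in H-infinity control with initial state uncertainty," arXiv:2609.21270, 2026.

[8] D. J. Antunes and J. P. Hespanha, "Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate," arXiv:2310.17033.

[9] B.-C. Wang, J. Huang and J.-F. Zhang, "Social optima in robust mean field LQG control: From finite to infinite horizon," arXiv:1908.01122.

[10] M. Huang and X. Yang, "Linear quadratic mean field social optimization: Asymptotic solvability and decentralized control," arXiv:2012.15468.

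[11] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Information Theory*, 1976.

[12] E. Kushilevitz and N. Nisan, *Communication Complexity*, Cambridge University Press, 1997.

[13] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

## Appendix I. Preliminaries

**Completion of squares.** Let $y_{t+1}=x_{t+1}-w_t$. Choosing $d_t$ is the same as choosing $y_{t+1}$. Define
$$\begin{aligned}v^i_t&=u^i_t-\breve L_tx^i_t,&\delta^i_t&=y^i_{t+1}-\breve N_t(A_tx^i_t+B_tu^i_t),\\ \phi_t&=\mathbf u_t-\bar L_t\mathbf x_t,&\psi_t&=\mathbf y_{t+1}-\bar N_t(\bar A_t\mathbf x_t+\bar B_t\mathbf u_t).\end{aligned}$$
The adversary's *gain* at time $t$ is $\mathrm{Var}_{\breve\Gamma_t}(v_t)+|\phi_t|^2_{\bar\Gamma_t}$. Its *penalty* is $\mathrm{Var}_{\breve D_t}(\delta_t)+|\psi_t|^2_{\bar D_t}$. Let $\mathcal G$ be the total gain minus the total penalty. The adversary is *passive* when it makes the penalty zero.

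Equation (3) gives the identity
$$|x|^2_{Q_t}+|u|^2_{R_t}-\gamma^2|y-A_tx-B_tu|^2+|y|^2_{M_{t+1}}=|x|^2_{M_t}+|u-L_tx|^2_{\Gamma_t}-|y-N_t(A_tx+B_tu)|^2_{D_t}.$$
Apply it to each deviation $x^i_t-\bar x_t$ and to $\mathbf x_t$. With $V_t(x)=\mathrm{Var}_{\breve M_t}(x)+|\mathbf x|^2_{\bar M_t}$, summation yields
$$\mathcal C_\gamma=\mathcal G+V_1(x_1)+\sum_{t<T}\big[V_{t+1}(x_{t+1})-V_{t+1}(y_{t+1})\big].\tag{10}$$
Hence $J_n^\gamma-J_n^{\gamma,*}=\mathbb E\,\mathcal G$ whenever the actions are square-integrable.

If the loss is finite, every attack with bounded penalties produces square-integrable signals. Otherwise, take the first $t$ with $\mathbb E\|u_t\|^2=\infty$ and switch the disturbance off from then on. This gives an admissible disturbance with infinite cost.

**Sparse vectors.** If $f^i$ vanishes outside a fraction $p=1/(1+\theta)$ of the followers, the Cauchy–Schwarz inequality gives
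$$|\bar f|^2\le \tfrac pn\sum_{i=1}^n|f^i|^2,\qquad \mathrm{Var}_M(f)\ge\theta|\bar f|_M^2\quad(M\succeq0).\tag{11}$$
Equality holds if $f^i$ is constant on that fraction.

**Estimation errors.** Given an estimate $\hat m_t$ of $\bar x_t$, write the actions as
$$u^0_t=\bar L^{11}_tx^0_t+\bar L^{12}_t\hat m_t+k^0_t,\qquad u^i_t=\breve L_tx^i_t+\bar L^{21}_tx^0_t+(\bar L^{22}_t-\breve L_t)\hat m_t+k^i_t.\tag{12}$$
The case $k=0$ is the control law proposed in [1]. Put $\hat{\mathbf x}_t=(x^0_t,\hat m_t)$ and $e_t=\bar x_t-\hat m_t$, and define the prediction $\hat m^-_{t+1}=\Pi\bar N_t(\bar A_t+\bar B_t\bar L_t)\hat{\mathbf x}_t$. Since $\mathbf u_t=\bar L_t\hat{\mathbf x}_t+(0,\breve L_te_t)+\mathbf k_t$, one obtains
$$\begin{gathered}\mathrm{Var}_{\breve\Gamma_t}(v_t)=\mathrm{Var}_{\breve\Gamma_t}(k_t),\qquad \phi_t=\mathbf k_t-\Theta_te_t,\\ \bar x_{t+1}-\hat m^-_{t+1}=\Phi_te_t+\Pi\psi_t+\Pi\bar N_t\bar B_t\mathbf k_t+\bar w_t .\end{gathered}\tag{13}$$

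## Appendix II. Proof of Theorem 1, Part 1

Suppose (6) fails. Then for some $s\ge2$, $\theta_s$, $m_s$ and $c_0>0$,
$$W_s(\theta_s,m_s)>\beta_{s-1}(\theta_s,0,0,m_s)+c_0.$$

**Step 1: a finite plan.** We claim that if $W_t(\theta,m)>h$, the maximizer in (5) has a Borel plan guaranteeing $\sum\alpha-\sum\beta>h$. After seeing each action $a$, the plan either stops or selects the next pair $(\theta',m')$ from a finite set.

Use backward induction. The plan stops if $\alpha_t(\theta,m,a)>h$, which always happens when $t=T$. The remaining actions form a compact set. For each of them, (5) provides $(\theta',m')$ and a real number $h'<W_{t+1}(\theta',m')$ with $\alpha_t-\beta_t+h'>h$. This inequality persists in a neighborhood of that action. A finite subcover and the induction hypothesis prove the claim.

Set $m_{s-1}=0$ and $a_{s-1}=0$, and include the initial move to $(\theta_s,m_s)$ in the plan. Every play then satisfies $\sum\alpha>\sum\beta+c_0$. The plan continues only on compact sets of actions, so every $\beta$ term is at most some constant $\beta_{\max}$.

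**Step 2: the attack.** Suppose a digital strategy has finite loss, and let $\lambda\in\mathbb N$. The adversary is passive before time $s-1$. It then runs the plan, with $a_t=\bar u_t/\lambda$ for $t\ge s$. When the plan selects $(\theta_{t+1},m_{t+1})$, define
$$\mathcal A_{t+1}=\{1,\dots,\lceil n/(1+\theta_{t+1})\rceil\}.$$
The adversary sets $y^i_{t+1}=0$ for all $i\notin\mathcal A_{t+1}$, including the leader. It makes $\delta^i_t$ constant on $\mathcal A_{t+1}$, with the constant chosen so that $\bar y_{t+1}=\lambda m_{t+1}$.

It becomes passive for good when the plan stops, or when the prescribed penalty would exceed $(\beta_{\max}+1)\lambda^2$. Consequently $\mathcal G/\lambda^2\ge-T(\beta_{\max}+1)$. The sets $\mathcal A_t$ increase with $t$, and $\hat\theta_t=n/|\mathcal A_t|-1$ lies in $[\theta_t-C/n,\theta_t]$.

**Step 3: the limit.** Fix $n$, the initial states, the noises and the seeds, and let $\lambda\to\infty$. While the plan runs, an agent outside $\mathcal A_t$ has observed only states that do not depend on $\lambda$. It can have received only finitely many message sequences. Its state and action are therefore $O(1)$. The same is true of every agent at time $s-1$.

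By the equality case of (11), the penalty at time $t$ is at most
$$\lambda^2\big(\beta_t(\theta_{t+1},m_t,a_t,m_{t+1})+o(1)\big).$$
Thus the cap on the penalty is inactive for large $\lambda$.

By (11) and the triangle inequality, the square root of the gain is at least $\lambda(\alpha_t(\hat\theta_t,m_t,a_t)^{1/2}-o(1))$. Write $\alpha_t=\alpha_t(\theta_t,m_t,a_t)$. Since $|a_t|^2\le C(1+\alpha_t)$, the gain is at least
$$\lambda^2\big[\alpha_t-(C/n+o(1))(1+\alpha_t)\big].$$
Now use $\sum\alpha>\sum\beta+c_0$ and $\sum\beta\le T\beta_{\max}$. For $n\ge n_0$, where $n_0$ depends only on the model and the plan,
$$\liminf_{\lambda\to\infty}\mathcal G/\lambda^2\ge c_0-C/n\ge c_0/2.$$
Fatou's lemma gives $\mathbb E\,\mathcal G\to\infty$, a contradiction.

For sufficiently large $\gamma$, the strategy $u=0$ has finite worst-case cost for every $n$. Hence (6) holds for such $\gamma$, and $\gamma_d<\infty$. ∎

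## Appendix III. Proof of Theorem 2, Part 1

Let $\mathcal I=\{s,\dots,r\}$ and $K=\prod_{t\in\mathcal I}K_t$, and let $(\psi^*,e^*)$ attain (7). The parameters $\eta,\rho\in(0,1)$ and $j_*\in\mathbb N$ are chosen at the end. Until then, constants $C$ do not depend on them, and $C_\eta$ depends only on $\eta$ among them.

**Step 1: an attack of unknown scale.** Put $\xi_0=\rho2^{-j_*}$. Let $\xi=2^j\xi_0$ with probability $4^{-j}$ for $j\in\mathbb N_{j_*}$, and let $\xi=0$ otherwise. Then $\xi\le\rho$ and $\Sigma:=\mathbb E\xi^2=j_*\xi_0^2$.

For $\tau>0$, summing a geometric series gives $\mathbb E[\xi1_{\xi>\tau}]\le2\xi_0^2/\tau$. Let $\mathcal B$ be any event and $\mathcal F$ any $\sigma$-field independent of $\xi$. Then
$$\mathbb E[\xi1_{\mathcal B}\mid\mathcal F]\le\inf_{\tau>0}\big\{\tau\,\mathbb P(\mathcal B\mid\mathcal F)+2\xi_0^2/\tau\big\}=\xi_0\sqrt{8\,\mathbb P(\mathcal B\mid\mathcal F)}.\tag{14}$$

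For $s-1\le t<r$, the adversary makes $\delta^i_t$ the same for all followers and sets $\psi_t=\xi\psi^*_t$. It is passive at other times. Its expected total penalty is $\Sigma$.

Assume for now that $\mathcal L_n(\mathbf g)\le\Sigma$ and $1/n\le\Sigma$. The expected total gain is then at most $2\Sigma$. In (12), take
$$\hat m_s=\Pi\bar N_{s-1}(\bar A_{s-1}\mathbf x_{s-1}+\bar B_{s-1}\mathbf u_{s-1}),$$
and $\hat m_t=\hat m_t^-$ for $t>s$. Then $e_s=\xi\Pi\psi^*_{s-1}+\bar w_{s-1}$, and induction in (13) gives
$$\mathbb E|e_t|^2+\mathbb E\|k_t\|^2\le C\Sigma,\qquad t\in\mathcal I.\tag{15}$$

**Step 2: local observations reveal little.** Let $\mathcal H$ be generated by $x_{1:s-1}$ and all the seeds. It is independent of $\xi$, and it determines all messages and actions before time $s$.

Fix a follower $i$. During the attack,
$$(x^0_{t+1},x^i_{t+1})=\Xi_t(x^i_t,u^i_t,\mathbf x_t,\mathbf u_t)+\xi\psi^*_t+(w^0_t,w^i_t),$$
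where
$$\Xi_t=\bar N_t(\bar A_t\mathbf x_t+\bar B_t\mathbf u_t)+\big(0,\ \breve N_t(A_t(x^i_t-\bar x_t)+B_t(u^i_t-\bar u_t))\big).$$
For $s\le t<r$, define the innovation
$$o_t=(x^0_{t+1},x^i_{t+1})-\Xi_t(x^i_t,u^i_t,\hat{\mathbf x}_t,\bar L_t\hat{\mathbf x}_t).$$
For $t=s-1$, use the true arguments of $\Xi_t$, which are $\mathcal H$-measurable. Then $o_t=(w^0_t,w^i_t)+\Delta_t$, where $\Delta_t$ is determined by $\xi$, the seeds and $x_{1:t}$. By (15), $\mathbb E|\Delta_t|^2\le C\Sigma$.

By induction on $t\in\mathcal I$, the vector $k^i_t$ is determined by $\mathcal H$, $o=o_{s-1:r-1}$ and $z^i_{s:r}$. Likewise, $k^0_t$ is determined by $\mathcal H$, the leader components of $o$, and $z^0_{s:r}$. The argument below therefore applies to the leader too.

Translation is continuous in $L^1$. By Assumption 3, the total variation distance between the law of $(w^0_t,w^i_t)$ and its shift by $\Delta$ is therefore at most $\eta+C_\eta|\Delta|^2$.

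Apply maximal coupling at each step, conditionally on $\xi$, the seeds and the whole past. This produces a sequence $o'$ that has the law of the noises and is independent of $(\xi,\mathcal H)$. Since $\xi\le\rho$, it satisfies
$$\mathbb E[\xi^21_{o\ne o'}]\le\sum_t\mathbb E\big[\xi^2(\eta+C_\eta|\Delta_t|^2)\big]\le C(\eta+C_\eta\rho^2)\Sigma.\tag{16}$$

**Step 3: few messages reveal little.** The $\sigma$-field $\mathcal F=\sigma(\mathcal H,o')$ is independent of $\xi$. On each of the $K$ events $\mathcal B_z=\{o=o',\ z^i_{s:r}=z\}$, the value $|k^i_t|$ equals an $\mathcal F$-measurable variable $k_z$. By (14) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[\xi|k^i_t|1_{o=o'}\big]\le\sqrt8\,\xi_0\,\mathbb E\sum_zk_z\,\mathbb P(\mathcal B_z\mid\mathcal F)^{1/2}\le\xi_0\big(8K\,\mathbb E|k^i_t|^2\big)^{1/2}.$$
On $\{o\neq o'\}$, use (16) and the Cauchy–Schwarz inequality. Averaging over followers and applying (15) gives
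$$|\mathbb E[\xi\mathbf k_t]|\le C\chi\Sigma,\qquad \chi=\sqrt{K/j_*}+\sqrt{\eta+C_\eta\rho^2}.$$

**Step 4: conclusion.** By (13), $\phi_t+\xi\Theta_te^*_t$ is a fixed linear function of the vectors $\mathbf k_\tau$ and $\bar w_\tau$. Since $\mathbb E[\xi\bar w_\tau]=0$, it follows that $|\mathbb E[\xi\phi_t]+\Sigma\Theta_te^*_t|\le C\chi\Sigma$. Therefore
$$\mathcal L_n(\mathbf g)\ge\sum_{t\in\mathcal I}\mathbb E|\phi_t|^2_{\bar\Gamma_t}-\Sigma\ge\frac1\Sigma\sum_{t\in\mathcal I}\big|\mathbb E[\xi\phi_t]\big|^2_{\bar\Gamma_t}-\Sigma\ge(\mu(\mathcal I)-1-C\chi)\Sigma .$$

Choose $\eta$ small, then $\rho$ small, and then $j_*=\lceil C'K\rceil$ with $C'$ large. The last expression is then at least $c\Sigma$. So $\max\{\mathcal L_n(\mathbf g),1/n\}\ge\min\{c,1\}\Sigma$, whether or not the temporary assumption holds. Finally, $\Sigma\ge\rho^24^{-j_*}$ and $K\ge1$, which proves (8). ∎

## Appendix IV. The Broadcast Strategy

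Write $X_t=\max_{\tau\le t}\|x_\tau\|$. Call agent $i\in\{0,\dots,n\}$ *awake* at time $t$ if $(x^0_\tau,x^i_\tau)\ne0$ for some $\tau\le t$, and *dormant* otherwise.

**Lemma 1.** *Let $\gamma>\gamma_d$. There are matrices $L'_t$ and, for every $n$, Borel functions $f_t,f^0_t$ of $x_{1:t}$ with $|f_t|+|f^0_t|\le CX_t$, such that the law*
$$u^0_t=f^0_t1_{\{0\text{ awake}\}},\qquad u^i_t=L'_tx^i_t+f_t1_{\{i\text{ awake}\}}$$
*gives $\mathcal C_\gamma\le-cX_T^2$ on every noise-free trajectory with $x_1=0$.*

*Proof.* Choose $\gamma'\in(\gamma^*,\gamma)$ satisfying (6). In this proof, all Riccati quantities, gains and penalties are evaluated at $\gamma'$, and $L'_t=\breve L_t$.

Writing $\theta'=\tau\theta$ with $\tau\in[0,1]$ shows inductively that the expression minimized in (5) is lower semicontinuous. It is coercive in $a$, locally uniformly in $(\theta,m)$. Hence $W_t$ is lower semicontinuous and has a Borel minimizer wherever it is finite [13, Theorems 1.17 and 14.37].

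Fix a small $\eta>0$. Let $p_t$ be the fraction of awake followers, and put $\theta_t=1/p_t-1$. Let $s\ge2$ be the first time, if any, with $p_s\ge\eta^{2(T+1-s)}$. There are three cases.

- *The leader is awake.* Then every agent is awake. Use (12) with $\hat m_t=\bar x_t$ and $k=0$. The gain is zero.
- *The leader is dormant and $t<s$.* Take $f_t=0$ and $f_t^0=0$. By (11), $|\bar x_t|\le\eta X_t$, so the gain is at most $C\eta^2X_t^2$.
- *The leader is dormant and $t\ge s$.* Let $a_t$ attain $W_t(\theta_t,\bar x_t)$. Take $f_t=(a_t-\breve L_t\bar x_t)/p_t$ and $f_t^0=0$.

In the third case $\bar u_t=a_t$. By (11) and (6), the gain equals
$$\alpha_t(\theta_t,\bar x_t,a_t)\le\beta_{t-1}(\theta_t,0,0,\bar x_t)\le C|\bar x_t|^2/p_t\le CX_t^2 .$$
Thus $\|u_t\|\le CX_t$ in all cases, with $C$ independent of $\eta$. In the third case, $p_t\ge\eta^{2T}$ then gives $|f_t|\le C\eta^{-T}X_t$.

Suppose the third case occurs exactly for $s\le t\le t_1$. For $s-1\le t<t_1$, the vector $\delta_t$ vanishes on followers that are dormant at time $t+1$. By (11), the penalty at time $t$ is at least $\beta_t(\theta_{t+1},\bar x_t,\bar u_t,\bar x_{t+1})$. Telescoping (5) shows that the gains at times $s,\dots,t_1$, minus the penalties at times $s,\dots,t_1-1$, total at most
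$$W_s(\theta_s,\bar x_s)\le\beta_{s-1}(\theta_s,0,0,\bar x_s).$$
Since $p_{s-1}\le\eta^2p_s$, inequality (11) gives
$$\sqrt{1+\theta_s}\,\big(|\bar x_{s-1}|+|\bar u_{s-1}|\big)\le C\eta X_T.$$
The penalty at time $s-1$ is therefore at least $\beta_{s-1}(\theta_s,0,0,\bar x_s)-C\eta X_T^2$.

Whether or not the third case occurs, (10) now yields $\mathcal C_{\gamma'}=\mathcal G\le C\eta X_T^2$. Also, (1) and $\|u_t\|\le CX_t$ imply $X_T\le C\|d\|$. Hence
$$\mathcal C_\gamma=\mathcal C_{\gamma'}-(\gamma^2-\gamma'^2)\|d\|^2\le-cX_T^2$$
once $\eta$ is fixed small enough. ∎

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\gamma>\gamma_d$. Suppose $\mathcal T\subseteq\{2,\dots,T\}$ meets every window with $\mu(\mathcal I)\ge1$. For all $n$ and $0<\varepsilon\le1/2$, some broadcast strategy has loss at most $C(\varepsilon+1/n)$ and uses at most $|\mathcal T|\log_2\log_2(1/\varepsilon)+C$ bits.*

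*Proof.* Let $\eta\in(0,1)$ be a new small parameter, independent of $n$ and $\varepsilon$. Constants without the subscript $\eta$ do not depend on it.

Put $\sigma_0=\varepsilon^{-1/2}$, and call the numbers $2^j\sigma_0$, $j\in\mathbb Z$, *scales*. Time $t$ is a *jump* if $\|x_t\|>\sigma_{t-1}/\eta$. At a jump, let $\sigma_t$ be the least scale that is at least $\|x_t\|$. Otherwise let $\sigma_t=\sigma_{t-1}/\eta$. In both cases $X_t\le\sigma_t$.

The strategy has a fine mode, used before the first jump, and a coarse mode, used from then on. The two modes use disjoint sets of symbols. Let $\mathcal O$ be the event that a jump occurs.

**Step 1: the fine mode.** The agents use (12) with $k=0$ and $\hat m_1=\mathbb Ex^1_1$. At later times outside $\mathcal T$, they set $\hat m_t=\hat m_t^-$. For $t\in\mathcal T$, the coordinator broadcasts $q(\bar x_t-\hat m_t^-)$, and the agents add it to $\hat m_t^-$. The quantizer $q$ is chosen so that
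$$|q(e)-e|\le\eta|e|+\sqrt\varepsilon .$$
By induction, $|\hat m_t|+|\hat m^-_t|+\|u_t\|\le C(1+X_t)$. So $q$ is needed only for $|e|\le C\eta^{-T}\sigma_0$. The origin, together with a net of relative accuracy $\eta$ in each dyadic shell beyond radius $\sqrt\varepsilon$, provides such a quantizer with at most $C_\eta\log_2(1/\varepsilon)$ points.

Consider a trajectory without jumps, and put
$$\Psi^2=\sum_t|\psi_t|^2_{\bar D_t},\qquad \zeta=\sqrt\varepsilon+|e_1|+\sum_t|\bar w_t|.$$
Let $e^\circ_t=0$ for $t\in\mathcal T\cup\{1\}$, and let $e^\circ_t=\Phi_{t-1}e^\circ_{t-1}+\Pi\psi_{t-1}$ otherwise. Every window that avoids $\mathcal T$ has $\mu<1$. Hence $\sum_t|\Theta_te^\circ_t|^2_{\bar\Gamma_t}\le\mu_0\Psi^2$ for a constant $\mu_0<1$.

By (13), the errors before and after quantization are at most $C(\Psi+\zeta)$. It follows that $|e_t-e^\circ_t|\le C(\eta\Psi+\zeta)$. For small $\eta$,
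$$\mathcal G\le\big((\sqrt{\mu_0}+C\eta)\Psi+C\zeta\big)^2-\Psi^2\le C\zeta^2 .$$
Consequently,
$$\mathbb E[\mathcal G1_{\mathcal O^c}]\le C(\varepsilon+1/n).\tag{17}$$

**Step 2: the coarse mode.** At time $t$, let $s$ be the latest jump, and put $\sigma=\sigma_s$ and $s'=\max\{s,2\}$. Then $\sigma\le2X_t$ and $X_t\le\eta^{-T}\sigma$. The coordinator forms the virtual history
$$\tilde x^i_\tau=x^i_\tau\,1_{\{\tau\ge s',\ |x^i_\tau|\ge\eta\sigma\}},\qquad i=0,\dots,n,$$
and evaluates $f_t$ and $f^0_t$ of Lemma 1 on it.

Let $\Lambda_1>\eta^{-T}$ and $\Lambda_2\in\mathbb N$. The seed $\omega_t$ assigns to each scale an independent uniform label in $\mathbb N_{\Lambda_2}$. The broadcast consists of

- the time $s$;
- the vectors $f_t/\sigma$ and $f^0_t/\sigma$, each rounded to accuracy $\eta$;
- the label of $\sigma$.

Agent $i$ computes $r^i=\max_{s'\le\tau\le t}\max\{|x^0_\tau|,|x^i_\tau|\}$, with an empty maximum equal to zero. Its *candidates* are the scales $\sigma'$ with $\eta\sigma'\le r^i\le\Lambda_1\sigma'$. If exactly one candidate has the broadcast label, its correction is that candidate times the appropriate rounded vector. Otherwise its correction is zero. A follower plays $L'_tx^i_t$ plus its correction, and the leader plays its correction.

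Let $\varrho^i_t$ be the difference between this correction and the one prescribed by Lemma 1 for the virtual history. Set $\varrho_t=0$ in the fine mode. Agent $i$ is awake in the virtual history exactly when $r^i\ge\eta\sigma$. There are three cases.

- *No wrong candidate has the broadcast label, and $r^i\le\Lambda_1\sigma$.* Then $|\varrho^i_t|\le\eta\sigma$.
- *No wrong candidate has that label, and $r^i>\Lambda_1\sigma$.* Then $|\varrho^i_t|\le C\eta^{-T}\sigma$. This never happens to the leader. By Markov's inequality, it happens to at most a fraction $T\eta^{-2T}\Lambda_1^{-2}$ of the followers.
- *Some wrong candidate has that label.* Given $x_{1:t}$, this has probability at most $(1+\log_2(\Lambda_1/\eta))/\Lambda_2$, because $\omega_t$ is fresh. In this case $|\varrho^i_t|\le C\eta^{-T}(\sigma+r^i/\eta)$, and $\|r\|\le C\eta^{-T}\sigma$.

Choose $\Lambda_1$ and then $\Lambda_2$ large, independently of $n$ and $\varepsilon$. In the coarse mode,
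$$\mathbb E\big[\|\varrho_t\|^2\mid x_{1:t}\big]\le3\eta^2\sigma^2\le12\eta^2X_t^2 .$$
By induction, all signals are square-integrable. The mode at time $t$ is determined by $x_{1:t}$, so
$$\mathbb E\|\varrho\|^2\le12T\eta^2\,\mathbb E[X_T^21_{\mathcal O}].\tag{18}$$
The coarse mode uses at most $C_\eta$ symbols per step.

**Step 3: the cost when a jump occurs.** On $\mathcal O$, let $s$ be the last jump. Let $(\tilde x,\tilde u)$ be its virtual history, with the actions of Lemma 1. This is a noise-free trajectory of (1) for a suitable disturbance, and $\tilde x_1=0$. Put $\nu=\|x_1\|+\|w\|$.

For $t<s$, the virtual state and action vanish. Also $\|x_t\|\le\sigma_{s-1}\le\eta X_T$ and $\|u_t\|\le C\sigma_{s-1}+\|\varrho_t\|$. For $t\ge s$, one has $\|x_t-\tilde x_t\|\le C\eta X_T+\|x_1\|$ and $\|u_t-\tilde u_t\|\le C\|x_t-\tilde x_t\|+\|\varrho_t\|$. Hence
$$\|x-\tilde x\|+\|u-\tilde u\|+\|w\|\le C\mathcal E,\qquad \mathcal E=\eta X_T+\nu+\|\varrho\|.$$

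Drop the nonpositive term involving $d_T$, and eliminate the other disturbances by (1). The cost becomes a quadratic form in $(x_{1:T},u,w)$ whose norm is bounded uniformly in $n$. Comparing with the virtual trajectory and using Lemma 1 gives
$$\mathcal C_\gamma\le-cX_T^2+C\mathcal E(X_T+\mathcal E).$$
By (10), $\mathcal G\le\mathcal C_\gamma+C\nu(X_T+\nu)$. For small $\eta$, Young's inequality therefore yields
$$\mathcal G\le-cX_T^2+C(\nu^2+\|\varrho\|^2)\quad\text{on }\mathcal O.$$
Take expectations and absorb the last term using (18), decreasing $\eta$ if necessary. Since $X_T^2\ge1/\varepsilon$ on $\mathcal O$,
$$\mathbb E[\mathcal G1_{\mathcal O}]\le\mathbb E\big[C\nu^2-c/\varepsilon\big]^+\le C\varepsilon\,\mathbb E\nu^4\le C\varepsilon .$$

Together with (17), this bounds the loss. With $\eta$ now fixed, $K_t\le C\log_2(1/\varepsilon)$ for $t\in\mathcal T$, and $K_t\le C$ otherwise. ∎

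**Proof of Theorem 1, part 2.** Apply Lemma 2 with $\mathcal T=\{2,\dots,T\}$ and $\varepsilon=1/2$. ∎

**Proof of Theorem 2, part 2.** If the loss and $1/n$ are at most $\varepsilon$, then (8) gives
$$\sum_{t\in\mathcal I}\log_2K_t\ge\log_2\log_2(1/\varepsilon)-C$$
for every vulnerable window. Summing over $\kappa$ disjoint windows proves the lower bound in (9).

For the upper bound, repeatedly select the vulnerable window that ends first among those not yet met by $\mathcal T$, and add its right endpoint to $\mathcal T$. The selected windows are disjoint, so $|\mathcal T|\le\kappa$. By regularity, $\mathcal T$ meets every window with $\mu(\mathcal I)\ge1$. Lemma 2, applied with $\varepsilon/(2C)$ and $n\ge2C/\varepsilon$, completes the proof. ∎
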